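\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\allowdisplaybreaks
\begin{document}
\title{Optimal Error Exponents for Change Point Detection\\ in Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Empirical likelihood is applied to change point problems in the hope of keeping the efficiency of a likelihood without modeling the errors. We examine this hope in terms of exponential error rates, for autoregressive (AR) models with independent errors of unknown distribution. A blockwise empirical likelihood of the residual ranks gives a test whose level is valid at every sample size for all continuous i.i.d.\ errors. We consider fixed alternatives with finitely many stable regimes, of lengths proportional to the sample size $n$, whose error densities satisfy $\int(|y|^\gamma+f^\gamma)f<\infty$ for some $\gamma>0$. At each such alternative, and for all but countably many $\eta>0$, the test of level $e^{-n\eta}$ has the largest miss exponent of any test with false alarm exponent $\eta$. A Brascamp--Lieb inequality shows that Gaussian errors, with variances allowed to differ between regimes, are least favorable for every $\eta$, and gives the worst case exponent explicitly. In contrast, the usual moment based statistic, with the variance profiled out, is $o_P(n)$ when the errors have positive densities and finite variances. Against those alternatives it loses all power once its critical values ensure exponentially rare false alarms.
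\end{abstract}

\section{Introduction}
\noindent The detection of structural changes goes back to Page (1954), and its classical limit theory is collected in Cs\"org\H{o} and Horv\'ath (1997). For autoregressions, Davis et al.\ (1995) studied the Gaussian likelihood ratio test. Since the error distribution is seldom known, several authors have turned to the empirical likelihood (EL) of Owen (1988). Zou et al.\ (2007) did so for independent data, and Baragona et al.\ (2013) and Akashi et al.\ (2018) for time series. Piyadi Gamage and Ning (2017) proposed an EL ratio test for the coefficients of an AR(p) model. They motivated it by the robustness and the efficiency of EL, and their Theorem 2 asserts, under an additional condition, that the statistic grows linearly in $n$ when there is a change.

Linear growth of a log-likelihood ratio is what permits exponentially small error probabilities. This leads to the following question. Suppose that the false alarm probability must decay like $e^{-n\eta}$, whatever the coefficients and the error distribution may be. How fast can the probability of missing a change decay, and does one test achieve the best rate at all alternatives?

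Hoeffding (1965) answered this kind of question for multinomial data, Tusn\'ady (1977) for continuous i.i.d.\ data by means of growing partitions, and Natarajan (1985) for finite Markov chains. Kitamura (2001) and Kitamura et al.\ (2012) studied the optimality of EL for moment restrictions with i.i.d.\ data. Following Zeitouni and Gutman (1991), they compare tests whose rejection regions can be slightly enlarged without violating the size constraint. He et al.\ (2020) obtained error exponents for locating a change in independent data on a finite alphabet, given training samples. We know of no corresponding result for autoregressions with an unknown error distribution. There the data are dependent and continuous, and the null hypothesis has an infinite-dimensional nuisance parameter. Moreover, with heavy tails, one outlier of only exponentially small probability can dominate a positive fraction of the sample.

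In this paper we find the optimal exponent and a test that attains it, apart from at most countably many values of $\eta$. The alternatives consist of finitely many stable regimes whose error densities satisfy the mild condition (A) below, which allows Cauchy errors. No regularity is required of the competing tests. We also show that Gaussian errors, with variances that may differ between regimes, give the smallest exponent for every $\eta$. This is a counterpart, for fixed alternatives, of the local theorems of Chernoff and Savage (1958) and Hallin (1994). At one end of the trade-off it reduces to the entropy power inequality used by Donoho (1981). The rest of the curve comes from the inequality of Brascamp and Lieb (1976), whose connection with entropy is described by Carlen and Cordero-Erausquin (2009).

The moment based statistic does not share these properties. With the variance profiled out, it grows sublinearly whenever the errors have positive densities and finite variances. The mechanism is the one found for misspecified EL with i.i.d.\ data by Schennach (2007) and Ghosh and Chaudhuri (2019).

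Section 2 states the testing problem and Section 3 defines the statistics. The theorems are in Section 4, followed by an example in Section 5 and a discussion in Section 6. The Appendix contains the proofs.

\section{Changepoint Problem in AR(p) Model}
\noindent For $\psi\in\mathbb R^p$ put $a_\psi(z)=1-\sum_{j=1}^p\psi_jz^j$, and let $B$ be the backshift operator. Let $\mathcal C$ be the set of stable coefficient vectors, that is, those for which $a_\psi$ has no zero in $|z|\le1$. Its closure $\bar{\mathcal C}$ is compact and includes unit roots. The initial values $X_{1-p},\dots,X_0$ are fixed numbers, and we observe
\begin{equation}\label{model}
a_{\phi_i}(B)X_t=\epsilon_t,\qquad k_{i-1}<t\le k_i,\quad i=1,\dots,r,
\end{equation}
where $0=k_0<k_1<\dots<k_r=n$ and the errors are independent.

Under $H_0$ there is one regime. Its coefficient vector is any point of $\bar{\mathcal C}$, and the errors are i.i.d.\ with any continuous distribution. We write $P_0$ for such a law.

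Under $H_1$ the number $r\ge2$ is fixed, the vectors $\phi_1,\dots,\phi_r\in\mathcal C$ are not all equal, and $(k_i-k_{i-1})/n\to\theta_i>0$. The errors in regime $i$ have a density $f_i$ which satisfies
\begin{equation}\tag{A}
\int\big(|y|^\gamma+f_i(y)^\gamma\big)f_i(y)\,dy<\infty\quad\text{for some }\gamma>0 .
\end{equation}
We write $P_1$ for such a law. The densities may or may not be equal. Every bounded density with a finite moment of some positive order satisfies (A).

A sequence of tests has \emph{false alarm exponent $\eta$ at $P_0$} if
$$\limsup_{n\to\infty}n^{-1}\log P_0(\text{reject})\le-\eta .$$
Its \emph{miss exponent} is the exponential rate of decay of $P_1(\text{accept})$.

\section{Empirical Likelihood for AR(p) Changepoint Model}
\noindent Let $e_t(\psi)=a_\psi(B)X_t$ be the residuals. We first recall the statistic of Piyadi Gamage and Ning (2017), treating the error variance as an unknown parameter shared by the two segments. Their estimating function is
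$$G_t(\beta,\sigma^2)=\big(X_t,\ X_{t-1}e_t(\beta),\dots,X_{t-p}e_t(\beta),\ e_t(\beta)^2-\sigma^2\big).$$
For an interval $I$, let $L_I(\beta,\sigma^2)$ be the infimum of $-2\sum_{t\in I}\log(|I|\pi_t)$ over probability vectors $\pi$ with $\sum_{t\in I}\pi_tG_t(\beta,\sigma^2)=0$. Put
\begin{align*}
Z_{H_0,k}&=\inf_{\beta,\sigma^2}\{L_{[1,k]}(\beta,\sigma^2)+L_{(k,n]}(\beta,\sigma^2)\},\\
Z_{H_1,k}&=\inf_{\beta_1,\beta_2,\sigma^2}\{L_{[1,k]}(\beta_1,\sigma^2)+L_{(k,n]}(\beta_2,\sigma^2)\}.
\end{align*}
Their statistic $Z_n^*$ is the maximum of $Z_{H_0,k}-Z_{H_1,k}$ over $k_*\le k\le n-k_*$, where $k_*=2\fl{\sqrt n}$. We read $\infty-\infty$ as $0$.

The function $G_t$ expresses only that the errors are centered, uncorrelated with the past and of equal variance. We replace it by indicators which express that they are i.i.d. Choose integers $M,m,q\ge2$, depending on $n$, with
\begin{equation}\label{tuning}
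M\to\infty,\qquad m\to\infty,\qquad qM^m\log n=o(n).
\end{equation}
Rank $e_1(\psi),\dots,e_n(\psi)$, breaking ties by time. Give time $t$ the label $\lceil M\cdot\mathrm{rank}_t/n\rceil\in\{1,\dots,M\}$. Each window of $m$ consecutive times then carries a word $u\in\{1,\dots,M\}^m$. Let $N_I$ be the number of windows contained in $I$, and let $N_I(u)$ be the number of those that carry $u$. Define
\begin{align*}
\ell_I(\psi)&=\frac1m\min\Big\{-\sum_{j=1}^{N_I}\log(N_I\pi_j):\ \pi_j\ge0,\ \sum_j\pi_j\mathbf 1\{\text{word}_j=u\}\le M^{-m}\text{ for all }u\Big\}\\
&=\frac1m\sum_uN_I(u)\log\frac{M^mN_I(u)}{N_I},
\end{align*}
with $\ell_I=0$ if $N_I=0$. This is a blockwise EL in the sense of Kitamura (1997). The inequality constraints leave mass on unobserved words, as in the multinomial likelihood (see Grend\'ar and \v{S}pitalsk\'y, 2014). The proposed statistic is
\begin{equation}\label{stat}
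T_n=\max_{\mathcal I}\ \min_{\psi\in\bar{\mathcal C}}\ \sum_{I\in\mathcal I}\ell_I(\psi),
\end{equation}
where $\mathcal I$ ranges over the partitions of $\{1,\dots,n\}$ into at most $q$ intervals. The minimum exists because there are finitely many rankings.

In statements about $P_1$ we assume that $q\ge r$ for large $n$. The choice $q=2$ gives the usual scan over one change location, and $q\to\infty$ covers any fixed number of changes.

Let $T_n^\circ$ be the value of $\max_{\mathcal I}\sum_{I\in\mathcal I}\ell_I$ computed from a uniformly random ranking. Let $c_n(\alpha)$ be the smallest $c$ with $P(T_n^\circ>c)\le\alpha$. We reject $H_0$ when $T_n>c_n(\alpha)$. Removing an autoregressive nuisance parameter by requiring rejection at each of its values follows Dufour and Kiviet (1996).

\section{Main Results}
\noindent The first result concerns the level.

\begin{theorem}
For every $n$, every $\alpha\in(0,1)$ and every null law, $P_0(T_n>c_n(\alpha))\le\alpha$. Moreover,
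$$c_n(\alpha)\le\log(1/\alpha)+3qM^m\log(n+1).$$
\end{theorem}

To describe the optimal exponent, write $K(\cdot\|\cdot)$ for relative entropy, $H$ for discrete entropy and $h$ for differential entropy. We set $h(Y)=+\infty$ if $H(\fl Y)=\infty$. For a stationary process $U$ and a distribution $f$, let
$$\bar K(U\|f)=\lim_N\frac1NK(U_1,\dots,U_N\|f^{\otimes N}),\qquad \bar h(U)=\lim_N\frac1Nh(U_1,\dots,U_N).$$
The first limit is a supremum and the second is an infimum.

Fix an alternative. A \emph{configuration} consists of a vector $\psi\in\bar{\mathcal C}$ and stationary processes $U^1,\dots,U^r$ with $\bar K(U^i\|f_i)<\infty$. If the errors in regime $i$ behave like $U^i$, then the residuals at $\psi$ behave like
$$V^i=\frac{a_\psi(B)}{a_{\phi_i}(B)}\,U^i .$$
Lemma 1 shows that this series converges and that $\bar h(U^i)$ is finite. Let $V^\circ$ have the mixture distribution $\sum_i\theta_i\,\mathrm{Law}(V_0^i)$. The costs of the configuration under the two hypotheses are
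$$C_1=\sum_i\theta_i\bar K(U^i\|f_i),\qquad C_0=h(V^\circ)-\sum_i\theta_i\bar h(U^i).$$
Define
$$\mathcal E(\eta)=\inf\{C_1:C_0\le\eta\},\qquad J=\inf\{C_0:C_1=0\},$$
with $\inf\emptyset=\infty$. Thus $J$ is the least amount by which the entropy of the pooled residuals exceeds the average entropy of the errors.

\begin{theorem}
Assume \eqref{tuning}, and let $P_1$ be an alternative as in Section 2, with densities satisfying (A).
\begin{enumerate}
\item[(i)] If $n^{-1}\log(1/\alpha_n)\to\eta\in[0,\infty)$, then
$$\limsup_{n\to\infty}\frac1n\log P_1\big(T_n\le c_n(\alpha_n)\big)\le-\mathcal E(\eta).$$
\item[(ii)] Let $\eta>0$. Suppose that a sequence of tests has false alarm exponent $\eta$ at every null law with coefficients in $\mathcal C$ and a bounded, compactly supported error density of mean zero. Then
$$\liminf_{n\to\infty}\frac1n\log P_1(\mathrm{accept})\ge-\mathcal E(\eta-).$$
\item[(iii)] $T_n/n\to J$ in $P_1$-probability.
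\end{enumerate}
\end{theorem}

Since $\mathcal E$ is monotone, $\mathcal E(\eta-)=\mathcal E(\eta)$ outside a countable set, which may depend on the alternative. Outside this set the proposed test has miss exponent exactly $\mathcal E(\eta)$, and no test does better. For every $\eta$, no test with a strictly larger false alarm exponent does better. The competing test in (ii) may be randomized, and it may use the true change locations, coefficients and densities.

The next theorem identifies the worst error distributions. Let $\av{\cdot}$ denote the average over the unit circle and put $w=w_{i,\psi}=|a_\psi/a_{\phi_i}|^2$. For $v\ge0$ define
\begin{align*}
A_i(\psi,v)&=\frac12\log\av{\frac1{1+vw}}+\frac12\av{\log(1+vw)},\\
D_i(\psi,v)&=\frac12\log\av{\frac w{1+vw}}+\frac12\av{\log(1+vw)}.
\end{align*}
Finally, set
\begin{align*}
\mathcal G(\eta)&=\inf\Big\{\sum_i\theta_iA_i(\psi,v_i):\ \psi\in\bar{\mathcal C},\ v_i\ge0,\ \sum_i\theta_iD_i(\psi,v_i)<\eta\Big\},\\
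\eta^*&=\min_{\psi\in\bar{\mathcal C}}\ \sum_i\frac{\theta_i}2\log\av{w_{i,\psi}} .
\end{align*}
These two quantities depend only on the coefficients and the regime proportions.

\begin{theorem}
Fix $\phi_1,\dots,\phi_r\in\mathcal C$, not all equal, the proportions $\theta_i$, and $\eta>0$.
\begin{enumerate}
\item[(i)] For all densities satisfying (A), $\mathcal E(\eta)\ge\mathcal G(\eta)$ and $J\ge\eta^*>0$.
\item[(ii)] For every $\delta>0$ there are a null law $P_0$ with stable coefficients and $N(0,1)$ errors, and variances $\sigma_1^2,\dots,\sigma_r^2$, with the following property. If $f_i$ is the $N(0,\sigma_i^2)$ density, then every sequence of tests with false alarm exponent $\eta$ at $P_0$ satisfies
$$\liminf_{n\to\infty}\frac1n\log P_1(\mathrm{accept})\ge-\mathcal G(\eta)-\delta .$$
\item[(iii)] $\mathcal G(\eta)>0$ whenever $\eta<\eta^*$.
\end{enumerate}
\end{theorem}

Hence $\mathcal G(\eta)$ is the best miss exponent that can be guaranteed for all densities satisfying (A), and the proposed test guarantees it for every $\eta>0$. Knowing that the errors are Gaussian with unknown variances would not improve this guarantee.

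The last theorem concerns the moment based statistic.

\begin{theorem}
Let $P_1$ be an alternative whose error densities are everywhere positive and have finite variances. Let $Z_n^*$ be defined as in Section 3.
\begin{enumerate}
\item[(i)] $Z_n^*/n\to0$ in $P_1$-probability.
\item[(ii)] Let $z_n$ be nonrandom. If the tests $\{Z_n^*>z_n\}$ have false alarm exponent $\eta>0$ at all the null laws in Theorem 2(ii), then $P_1(Z_n^*>z_n)\to0$.
\end{enumerate}
\end{theorem}

In particular, the conclusion of Theorem 2 of Piyadi Gamage and Ning (2017) does not hold for Gaussian errors of unknown variance. Their additional condition, a positive lower bound on a population EL criterion, excludes this case. Theorems 2(iii) and 3(i) give linear growth for $T_n$ under (A) alone.

\section{An Example}
\noindent Piyadi Gamage and Ning (2017) simulate an AR(1) model whose coefficient moves from $0.1$ to $0.5$. They use standardized normal, exponential, $\chi_4^2$ and $t_4$ errors, all of which satisfy (A). For $p=1$ we have $\av{w_{i,\psi}}=1+(\psi-\phi_i)^2/(1-\phi_i^2)$. If the change occurs at the fraction $\theta$ of the sample, then
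$$\eta^*=\min_{|\psi|\le1}\Big\{\frac\theta2\log\Big(1+\frac{(\psi-0.1)^2}{0.99}\Big)+\frac{1-\theta}2\log\Big(1+\frac{(\psi-0.5)^2}{0.75}\Big)\Big\}.$$
This is about $0.013$, $0.022$ and $0.015$ for $\theta=0.2$, $0.5$ and $0.8$.

For $0<\eta<\eta^*$, the proposed test of level $e^{-n\eta}$ misses the change with exponentially small probability under all four distributions. Under normal or $t_4$ errors, a test $\{Z_n^*>z_n\}$ with the same false alarm exponent misses it with probability tending to one.

\section{Discussion}
\noindent For fixed alternatives satisfying (A), an empirical likelihood can be both valid for all continuous error distributions and optimal in its error exponents. The statistic \eqref{stat} achieves this by using the full independence of the errors. The finitely many unbounded moments in $Z_n^*$ fail because, for errors with full support, they can be matched by moving a little mass onto extreme observations.

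The two statistics can also be combined at a conventional level. Rejecting when either the original test rejects or $T_n>c_n(1/n)$ adds at most $1/n$ to the size and loses no power. By Theorems 2(i) and 3, the combined test has a positive miss exponent.

The results have several limitations. The miss exponents are computed for each fixed alternative, and we do not prove that the convergence is uniform over all densities. The least favorable Gaussian alternatives may have unequal variances. If a common density is imposed, Theorem 2 still applies, but $\mathcal G$ is only shown to be a lower bound. Like Hoeffding's test, ours can react to other departures from the null model, such as conditional heteroscedasticity. We make no claim about its power against local alternatives or in small samples.

\section*{Appendix}
We use standard properties of entropy without comment (see Gray, 2011). They include the chain rule, data processing, convexity and joint weak lower semicontinuity of $K$, its superadditivity relative to a product measure, and the inequality
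\begin{equation}\tag{A.1}\label{dv}
E\chi(Y)\le K(Y\|\mu)+\log\int e^{\chi}d\mu .
\end{equation}
We also need three published results.

\begin{enumerate}
\item[(F1)] (Donsker and Varadhan, 1983; Dembo and Zeitouni, 1998, Section 6.5.) The empirical process of a finite sequence is the law of its periodic extension, seen from a uniformly chosen time. For an i.i.d.\ sample from $f$, it satisfies the large deviation principle in the weak topology on stationary laws. The rate function is $\bar K(\cdot\|f)$ and has compact level sets.
\item[(F2)] (Geometric Brascamp--Lieb inequality; Ball, 1989.) If unit vectors $b_j\in\mathbb R^n$ and numbers $s_j>0$ satisfy $\sum_js_jb_jb_j'=I_n$, then for nonnegative integrable functions $g_j$,
$$\int_{\mathbb R^n}\prod_jg_j(b_j'y)^{s_j}dy\le\prod_j\Big(\int g_j\Big)^{s_j}.$$
\item[(F3)] (Kolmogorov--Szeg\H{o} formula.) A stationary Gaussian process with spectral density $u$, normalized so that its variance is $\av u$, has $\bar h=\frac12\log(2\pi e)+\frac12\av{\log u}$.
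\end{enumerate}

By Jensen's formula, $\av{\log|a_\psi|}=0$ for $\psi\in\bar{\mathcal C}$. Hence $\av{\log w_{i,\psi}}=0$, and Jensen's inequality gives $A_i,D_i\ge0$. Both functions are continuous on $\bar{\mathcal C}\times[0,\infty)$, and
\begin{equation}\tag{A.2}\label{ends}
A_i(\psi,0)=0,\qquad D_i(\psi,0)=\tfrac12\log\av w,\qquad\lim_{v\to\infty}D_i(\psi,v)=0 .
\end{equation}
The limit follows from $2D_i=\log\av{vw/(1+vw)}+\av{\log(w+1/v)}$ by monotone convergence.

Let $\mathcal L$ be the class of probability densities with a Lipschitz logarithm. Such densities are bounded. We abbreviate $(U_j,\dots,U_k)$ to $U_{j:k}$.

\begin{lemma}
(a) If $Y$ is a random vector with finite $h(Y)$, then $h(Y)=\inf_{g\in\mathcal L}E[-\log g(Y)]$.

(b) If $f$ satisfies (A) and $\bar K(U\|f)<\infty$, then $\log(1+|U_0|)$ and $\log f(U_0)$ are integrable, $\bar h(U)$ is finite, and
\begin{equation}\tag{A.3}\label{split}
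\bar K(U\|f)=E[-\log f(U_0)]-\bar h(U).
\end{equation}
\end{lemma}

\begin{proof}
(a) Every density $g$ satisfies $E[-\log g(Y)]\ge h(Y)$. Let $g_j$ be the histogram density of $Y$ on the dyadic cubes of side $2^{-j}$. Since $H(\fl Y)<\infty$, we have $E[-\log g_j(Y)]\to h(Y)$ (R\'enyi, 1959). The function $g_{j,L}(y)=\sup_xg_j(x)e^{-L|x-y|}$ dominates $g_j$ and has a Lipschitz logarithm. If $Q$ is one of the cubes, then
$$\int g_{j,L}\le|Q|^{-1}\int e^{-L\,\mathrm{dist}(y,Q)}dy\to1\qquad(L\to\infty).$$
Normalizing $g_{j,L}$ proves (a).

(b) Apply \eqref{dv} with $\chi=\gamma\log(1+|y|)$ and with $\chi=\gamma\log^+f$. This shows that $\log(1+|U_0|)$ and $\log^+f(U_0)$ are integrable. The logarithmic moment implies $H(\fl{U_0})<\infty$. It also implies that $\log^-r_N(U_{1:N})$ is integrable, where $r_N$ is the density of $U_{1:N}$. In the identity
$$\log r_N=\log(r_N/f^{\otimes N})+\sum_{t=1}^N\log f(U_t),$$
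the first term on the right is integrable. Therefore all terms are. Take expectations, divide by $N$ and let $N\to\infty$.
\end{proof}

In Lemmas 2, 4 and 5 we consider one regime and drop the index $i$. Thus $f$ satisfies (A), $\bar K(U\|f)<\infty$, $\phi\in\mathcal C$, $\psi\in\bar{\mathcal C}$, and
$$V=c(B)U,\qquad c(z)=a_\psi(z)/a_\phi(z)=\sum_{j\ge0}c_jz^j .$$
Here $c_0=1$ and the $c_j$ decay geometrically, so the series for $V$ converges almost surely by Lemma 1(b).

The process $V$ is the only solution of $a_\phi(B)V=a_\psi(B)U$ that is jointly stationary with $U$. Indeed, its difference from another such solution is stationary and tends to zero. Since $V_0-U_0$ is a function of the past of $U$, we also have $h(V_0)\ge h(U_0\mid U_{-1},U_{-2},\dots)=\bar h(U)$.

\begin{lemma}
If $\bar K(V\|\mu)<\infty$ for some distribution $\mu$, then $h(V_0)$ is finite and
$$\bar K(V\|\mu)\ge K(V_0\|\mu)+h(V_0)-\bar h(U).$$
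\end{lemma}

\begin{proof}
Put $W=a_\phi(B)V=a_\psi(B)U$. It has a logarithmic moment, so $H(\fl{W_0})<\infty$. Given $V_{-p:-1}$, the variables $V_0$ and $W_0$ differ by a constant. Hence
$$H(\fl{V_0})\le H(\fl{W_0})+\log2+I(V_0;V_{-p:-1})<\infty,$$
because this mutual information is at most $(p+1)\bar K(V\|\mu)$. So $h(V_0)$ is finite, and the chain rule gives
$$\bar K(V\|\mu)=K(V_0\|\mu)+h(V_0)-\bar h(V).$$
It remains to prove that $\bar h(V)\le\bar h(W)\le\bar h(U)$. The first inequality follows from
$$h(W_{1:N})\ge h(W_{1:N}\mid V_{1-p:0})=h(V_{1:N}\mid V_{1-p:0})\ge N\bar h(V).$$

For the second, let $\xi$ be an independent i.i.d.\ $N(0,1)$ sequence. Put $U^\sigma=U+\sigma\xi$, $\zeta=a_\psi(B)\xi$ and $W^\sigma=W+\sigma\zeta$. The map $U^\sigma_{1:N}\mapsto(U^\sigma_{1:p},W^\sigma_{p+1:N})$ has determinant one. Adding independent noise increases entropy, and conditioning on $U$ decreases it. Therefore
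\begin{align*}
h(U^\sigma_{1:N})&=h(W^\sigma_{p+1:N})+h(U^\sigma_{1:p}\mid W^\sigma_{p+1:N})\\
&\ge h(W_{p+1:N})+h(\sigma\xi_{1:p}\mid\zeta_{p+1:N}).
\end{align*}
The last term equals $p\log\sigma+h(\xi_{1:N})-h(\zeta_{p+1:N})$, which is $o(N)$ by (F3). It follows that $\bar h(W)\le\bar h(U^\sigma)\le h(U^\sigma_{1:N})/N$ for every $N$. Lemma 1(a) gives $\limsup_{\sigma\to0}h(U^\sigma_{1:N})\le h(U_{1:N})$. Let $\sigma\to0$ and then $N\to\infty$.
\end{proof}

The next lemma is deterministic. It shows that samples accepted by the test converge to configurations with a small null cost.

\begin{lemma}
Along a subsequence of $n$, let error sequences be given for which the series \eqref{model} has $T_n\le n\eta+o(n)$. Suppose that the empirical process of the errors in regime $i$ converges to the law of a process $U^i$ with $\bar K(U^i\|f_i)<\infty$, for each $i$. Then there is $\psi\in\bar{\mathcal C}$ such that $(\psi,U^1,\dots,U^r)$ has $C_0\le\eta$.
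\end{lemma}

\begin{proof}
We pass to further subsequences as needed. Let $I_1,\dots,I_r$ be the true regimes. There are $\psi_n\to\psi\in\bar{\mathcal C}$ with $\sum_i\ell_{I_i}(\psi_n)\le n\eta+o(n)$. Put $V_t^n=e_t(\psi_n)$, and let $\rho^n_t$ be its rank divided by $n$. Except at the first $p$ times of $I_i$,
\begin{equation}\tag{A.4}\label{rec}
a_{\phi_i}(B)V_t^n=a_{\psi_n}(B)\epsilon_t=:W_t^n .
\end{equation}
View $(\epsilon,V^n,\rho^n)$ from a uniformly chosen time in $I_i$. We may assume that it converges in law to a stationary process $(U^i,\tilde V^i,\rho^i)$ with values in $\mathbb R\times[-\infty,\infty]\times[0,1]$. Let $\lambda$ be the uniform law on $[0,1]$. Then $\sum_i\theta_i\mathrm{Law}(\rho^i_0)=\lambda$.

\emph{Step 1: the ranks have finite relative entropy.} Let $\hat p$ be the empirical law of the words in $I_i$, and let $\lambda_M$ be the uniform law on the labels. Then $\ell_{I_i}=(N_{I_i}/m)K(\hat p\|\lambda_M^{\otimes m})$. Fix $N$, and cut a word into $\fl{m/N}$ disjoint pieces of length $N$. By superadditivity and convexity,
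$$K(\hat p\|\lambda_M^{\otimes m})\ge\fl{m/N}\,K(\bar p\|\lambda_M^{\otimes N}),$$
where $\bar p$ is the average of the laws of the pieces. Divide the labels by $M$. By \eqref{tuning}, $\bar p$ converges weakly to the law of $\rho^i_{1:N}$, and $\lambda_M$ converges to $\lambda$. Lower semicontinuity, followed by $N\to\infty$, yields
\begin{equation}\tag{A.5}\label{rankinfo}
\sum_i\theta_i\bar K(\rho^i\|\lambda)\le\eta .
\end{equation}
In particular, each $\rho^i_t$ has a density.

\emph{Step 2: the residuals are functions of the ranks.} We have $V^n_t=Q_n(\rho_t^n)$, where $Q_n$ is the empirical quantile function. By Helly's theorem we may assume that $Q_n$ converges to a nondecreasing function $Q$, with values in $[-\infty,\infty]$, at the continuity points of $Q$. Almost surely $\rho^i_t$ is such a point, so $\tilde V^i_t=Q(\rho^i_t)$.

Next rank the numbers $|Q_n(j/n)|$, $1\le j\le n$. Resolve ties so that this rank first decreases and then increases in $j$. Let $\kappa_n$ be the step function equal to this rank divided by $n$ on $((j-1)/n,j/n]$. Helly's theorem, applied to the two monotone pieces, gives a limit $\kappa$. For all but countably many $u$, we have $\kappa_n(u_n)\to\kappa(u)$ whenever $u_n\to u$. The function $\kappa$ maps $\lambda$ to $\lambda$.

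\emph{Step 3: no mass escapes to infinity.} Since $\phi_i$ is stable, some power $T\ge p$ of its companion matrix has norm at most $1/2$ for the maximum norm on $\mathbb R^p$. Fix $d\ge2$. Relative to the random origin, put $Y_j^n=\max_{0\le l<p}|V^n_{-jT-l}|$. By \eqref{rec} there is a constant $C$ such that, with probability tending to one,
$$Y_j^n\le\tfrac12Y_{j+1}^n+C\max_{-dT\le t\le0}|W_t^n|,\qquad0\le j<d .$$
Consequently $Y_0^n>2C\max_t|W^n_t|$ implies $Y^n_0<Y^n_1<\dots<Y^n_{d-1}$.

The variables $\max_t|W_t^n|$ are tight. Using an almost surely convergent representation, we conclude that on the event $\{|\tilde V_0^i|=\infty\}$ the numbers
$$\max_{0\le l<p}\kappa(\rho^i_{-jT-l}),\qquad j=0,\dots,d-1,$$
are nondecreasing in $j$. If the $\rho_t^i$ were i.i.d.\ uniform, these numbers would be i.i.d.\ and continuous, and this ordering would have probability $1/d!$. Apply \eqref{dv} to $\log d!$ times its indicator. This gives
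$$P(|\tilde V^i_0|=\infty)\log d!\le dT\,\bar K(\rho^i\|\lambda)+\log2 .$$
Letting $d\to\infty$ shows that $\tilde V^i$ is finite almost surely.

\emph{Step 4: conclusion.} We can now pass to the limit in \eqref{rec}. By uniqueness of the stationary solution, $\tilde V^i$ is the process $V^i$ of the configuration. The image $\mu$ of $\lambda$ under $Q$ is the law of $V^\circ$. Data processing, \eqref{rankinfo} and Lemma 2 give
$$\eta\ge\sum_i\theta_i\bar K(V^i\|\mu)\ge\sum_i\theta_i\{K(V^i_0\|\mu)+h(V_0^i)-\bar h(U^i)\}=h(V^\circ)-\sum_i\theta_i\bar h(U^i).$$
The right side is $C_0$.
\end{proof}

\begin{lemma}
Let $g\in\mathcal L$ satisfy $E[-\log g(V_0)]<\infty$, and let $\delta>0$. There is a uniformly bounded sequence $U'_1,U'_2,\dots$, made of i.i.d.\ blocks of some length $N$, such that, as $n\to\infty$ through multiples of $N$,
\begin{align*}
\frac1n\log r_n(U'_{1:n})&\le-\bar h(U)+\delta+o(1),\\
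-\frac1n\sum_{t=1}^n\log f(U'_t)&\le E[-\log f(U_0)]+\delta+o(1),\\
-\frac1n\sum_{t=1}^n\log g(V'_t)&\le E[-\log g(V_0)]+\delta+o(1).
\end{align*}
Here $r_n$ is the density of $U'_{1:n}$, and the terms $o(1)$ tend to zero in $L^1$. The sequence $V'$ is $c(B)U'$, where $U'_{1:n}$ is extended to the past either by zeros or periodically.
\end{lemma}

\begin{proof}
The stationary sequence $\Delta_t=\sum_{l\ge0}|U_{t-l}|\sum_{j>l}|c_j|$ is almost surely finite. It bounds the total absolute contribution of $U_t,U_{t-1},\dots$ to $V_{t+1},V_{t+2},\dots$.

Given $\varepsilon\in(0,1/2)$, choose $b$ with $P(\Delta_0>b)\le\varepsilon/3$. Given $N$, choose $b'$ so that the event
$$\mathcal B=\{\Delta_0\le b,\ \Delta_N\le b,\ \max_{1\le t\le N}|U_t|\le b'\}$$
has probability at least $1-\varepsilon$. Each block has the law of $U_{1:N}$ given $\mathcal B$.

The averages $N^{-1}\sum_{t\le N}\log f(U_t)$ and $N^{-1}\sum_{t\le N}\log g(V_t)$ are uniformly integrable in $N$. So conditioning on $\mathcal B$ changes their means by an amount that tends to zero with $\varepsilon$, uniformly in $N$. The chain rule gives
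$$P(\mathcal B)\,K(U'_{1:N}\|f^{\otimes N})\le K(U_{1:N}\|f^{\otimes N})+\log2\le N\bar K(U\|f)+\log2 .$$
Also $E\log r_N(U'_{1:N})=K(U'_{1:N}\|f^{\otimes N})+\sum_{t\le N}E\log f(U_t')$. In view of \eqref{split}, the first two assertions follow from the law of large numbers, provided that $\varepsilon$ is small and $N$ is large.

For the third, let $V^\flat$ be obtained by filtering each block separately, with zeros before it. On $\mathcal B$ we have $\sum_{t\le N}|V_t-V_t^\flat|\le\Delta_0\le b$. For either extension, the bound $\Delta_N\le b$ gives $\sum_{t\le n}|V'_t-V^\flat_t|\le bn/N$. These two replacements change the average of $\log g$ by at most $2bL/N$, where $L$ is the Lipschitz constant of $\log g$. The number $b$ does not depend on $N$, and the blocks of $V^\flat$ are i.i.d. So the third assertion also holds for small $\varepsilon$ and large $N$.
\end{proof}

The following inequality says that $U$ and $V$ cannot both be close to i.i.d.\ unless the filter is trivial. Its constant does not depend on $f$.

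\begin{lemma}
Let $v>0$, $w=|c|^2$ and $s=\av{1/(1+vw)}\in(0,1)$. Then
$$s\,\bar K(U\|f)+(1-s)\{h(V_0)-\bar h(U)\}\ge sA(\psi,v)+(1-s)D(\psi,v).$$
\end{lemma}

\begin{proof}
We may assume that $h(V_0)$ is finite. Let $\Gamma$ be the $n\times n$ circulant matrix that applies $c(B)$ to sequences of period $n$. Its eigenvalues are the values of $c$ at the $n$th roots of unity. Put $\Sigma=I_n+v\Gamma'\Gamma$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. The outer products of the $2n$ vectors
$$\Sigma^{-1/2}\mathbf e_t,\qquad\sqrt v\,\Sigma^{-1/2}\Gamma'\mathbf e_t,\qquad t=1,\dots,n,$$
add up to $I_n$. All these matrices are circulant. Hence the first $n$ vectors have the same squared length $s_n=n^{-1}\mathrm{tr}\,\Sigma^{-1}$, and the others have squared length $1-s_n$. Convergence of Riemann sums gives $s_n\to s$ and $n^{-1}\log\det\Sigma\to\av{\log(1+vw)}$.

Substitute $u=\Sigma^{-1/2}y$ and apply (F2). For any density $g$ and large $n$,
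$$\int_{\mathbb R^n}\prod_{t=1}^nf(u_t)^{s_n}g\big((\Gamma u)_t\big)^{1-s_n}du\le e^{-n\Lambda_n},$$
where
$$\Lambda_n=\frac{\log\det\Sigma}{2n}+\frac{s_n}2\log s_n+\frac{1-s_n}2\log\frac{1-s_n}v .$$
Since $\av{w/(1+vw)}=(1-s)/v$, we have $\Lambda_n\to sA(\psi,v)+(1-s)D(\psi,v)$.

Now take $g$ and $U'$ as in Lemma 4, with the periodic extension. By Jensen's inequality under the density $r_n$, the integral bound implies
$$E\Big[\log r_n(U'_{1:n})-s_n\sum_t\log f(U'_t)-(1-s_n)\sum_t\log g(V_t')\Big]\ge n\Lambda_n .$$
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. We obtain
$$sE[-\log f(U_0)]+(1-s)E[-\log g(V_0)]-\bar h(U)\ge sA(\psi,v)+(1-s)D(\psi,v).$$
Lemma 1(a) and \eqref{split} complete the proof.
\end{proof}

\begin{lemma}
Suppose that there are laws $R_n$ of the sample under which, with probability tending to one, $dR_n/dP_0\le e^{n\beta_0}$ and $dR_n/dP_1\le e^{n\beta_1}$. If a sequence of tests has false alarm exponent $\eta>\beta_0$ at $P_0$, then $R_n(\mathrm{accept})\to1$ and $\liminf n^{-1}\log P_1(\mathrm{accept})\ge-\beta_1$.
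\end{lemma}

\begin{proof}
Let $\mathcal A_n$ be the event on which both bounds hold. Then $R_n(\text{reject},\mathcal A_n)\le e^{n\beta_0}P_0(\text{reject})\to0$. Moreover, $P_1(\text{accept})\ge e^{-n\beta_1}R_n(\text{accept},\mathcal A_n)$.
\end{proof}

\noindent\textbf{Proof of Theorem 1:}
\begin{proof}
At the true coefficient vector the residuals are the errors, and their ranking is uniformly distributed. Hence $T_n$ is bounded above by a variable with the law of $T_n^\circ$. This proves the first assertion.

For the second, suppose first that the labels are i.i.d.\ uniform. Sort the windows in $I$ into $m$ classes according to their starting times modulo $m$. Let class $j$ contain $N_j$ windows, with empirical word law $\hat p_j$. By convexity,
$$\ell_I\le\frac1m\sum_{j=1}^mN_jK(\hat p_j\|\lambda_M^{\otimes m}).$$
The windows within a class are disjoint. So each possible value of $\hat p_j$ has probability at most $\exp\{-N_jK(\hat p_j\|\lambda_M^{\otimes m})\}$, and there are at most $(n+1)^{M^m}$ values. Convexity of the exponential gives $Ee^{\ell_I}\le(n+1)^{M^m}$. Disjoint intervals are independent, and there are at most $(n+1)^q$ partitions. Thus
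$$E\exp\Big(\max_{\mathcal I}\sum_{I\in\mathcal I}\ell_I\Big)\le(n+1)^{q+qM^m}.$$

The labels of a uniform ranking have the law of i.i.d.\ labels conditioned on their counts. These counts differ from each other by at most one, so they form a most probable count vector. Its probability is at least $(n+1)^{-M}$. Hence $Ee^{T_n^\circ}\le(n+1)^{3qM^m}$, and Markov's inequality gives the bound on $c_n(\alpha)$.
\end{proof}

\noindent\textbf{Proof of Theorem 2:}
\begin{proof}
(i) Let $t_n\le n\eta+o(n)$. By Theorem 1 and \eqref{tuning}, this covers $t_n=c_n(\alpha_n)$. By (F1) and independence, the $r$-tuple of empirical processes of the errors satisfies the large deviation upper bound with rate function $C_1$, which has compact level sets.

Let $\mathcal K_j$ be the closure of the set of $r$-tuples that arise from error sequences of some length $n\ge j$ with $T_n\le t_n$. For every $j$,
$$\limsup n^{-1}\log P_1(T_n\le t_n)\le-\inf_{\mathcal K_j}C_1 .$$
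The sets $\mathcal K_j$ are closed and decreasing. So these infima increase to the infimum over $\bigcap_j\mathcal K_j$, which is attained if it is finite. Every point of the intersection is a limit of such $r$-tuples along a subsequence of $n$, and Lemma 3 applies to it if its rate is finite. Therefore either the upper limit is $-\infty$, or there is a configuration with
\begin{equation}\tag{A.6}\label{attain}
C_0\le\eta\qquad\text{and}\qquad\limsup n^{-1}\log P_1(T_n\le t_n)\le-C_1 .
\end{equation}
This proves (i).

(ii) Take a configuration with $C_0<\eta$, and choose $\delta>0$ with $C_0+6\delta<\eta$. By Lemma 1(a) there is $g\in\mathcal L$ with $E[-\log g(V^\circ)]\le h(V^\circ)+\delta$. Apply Lemma 4 to each regime with this $g$.

Define $R_n$ as follows. Fill each regime, independently of the others, with as many of its blocks as fit. Fill the boundedly many remaining places with independent draws from $f_i$ conditioned on a bounded interval. Then generate $X$ by \eqref{model}. Let $r_n$ be the joint density of these errors. Under $R_n$ the series $X$ is bounded by a constant that does not depend on $n$.

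The maps from $X_{1:n}$ to the errors, and to the residuals at any coefficient vector, have determinant one. So Lemma 4 and \eqref{split} give, under $R_n$,
$$n^{-1}\log(dR_n/dP_1)\le C_1+2\delta+o_P(1).$$
Within regime $i$, the residuals $e_t(\psi)$ differ from the sequence $V'$ of Lemma 4, with the extension by zeros, by a geometrically decaying transient. Since $\log g$ is Lipschitz,
$$\frac1n\Big\{\log r_n(\epsilon_{1:n})-\sum_t\log g(e_t(\psi))\Big\}\le C_0+3\delta+o_P(1).$$

Because $X$ is bounded, we can replace $\psi$ by a nearby $\psi'\in\mathcal C$ and increase this bound by at most $\delta$. The residuals $e_t(\psi')$ lie in a fixed interval $[-b,b]$. Let $g'$ be the sum of $e^{-\delta}g\mathbf 1_{[-b,b]}$ and a uniform component on a unit interval, whose mass and position are chosen to make $g'$ a density of mean zero. The null law $P_0$ with coefficients $\psi'$ and error density $g'$ is of the kind considered in (ii), and
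$$n^{-1}\log(dR_n/dP_0)\le C_0+5\delta+o_P(1).$$
Lemma 6 gives $\liminf n^{-1}\log P_1(\text{accept})\ge-C_1-3\delta$. Let $\delta\to0$, and note that $\inf\{C_1:C_0<\eta\}=\mathcal E(\eta-)$.

(iii) If $0\le\eta<J$, the configuration in \eqref{attain} has $C_1>0$. Hence $P_1(T_n\le n\eta)\to0$.

For the upper bound, note that $C_1=0$ means that each $U^i$ is i.i.d.\ with density $f_i$. Then $V^\circ$ has a finite moment of some positive order, so $J<\infty$. Given $\delta>0$, Lemma 1(a) provides $\psi\in\bar{\mathcal C}$ and $g\in\mathcal L$ with
$$E[-\log g(V^\circ)]-\sum_i\theta_ih(U_0^i)<J+\delta .$$
Let $P_0$ have coefficients $\psi$ and error density $g$. Under $P_1$, the residuals in regime $i$ differ from a copy of $V^i$ by a transient whose absolute sum is $O_P(1)$. By the ergodic theorem, $n^{-1}\log(dP_1/dP_0)$ converges in probability to the left side of the last display. By Theorem 1, the tests $\{T_n>n(J+3\delta)\}$ have false alarm exponent $J+2\delta$ at $P_0$. Lemma 6 with $R_n=P_1$ shows that $P_1(T_n\le n(J+3\delta))\to1$.
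\end{proof}

\noindent\textbf{Proof of Theorem 3:}
\begin{proof}
(i) Take a configuration with $C_0\le\eta$. Put $x_i=\bar K(U^i\|f_i)$ and $y_i=h(V_0^i)-\bar h(U^i)\ge0$. Concavity of entropy gives $\sum_i\theta_iy_i\le C_0\le\eta$. By Lemma 5 and \eqref{ends}, for all $v\ge0$,
\begin{equation}\tag{A.7}\label{dom}
D_i(\psi,v)\ge y_i\quad\Longrightarrow\quad A_i(\psi,v)\le x_i .
\end{equation}

Fix $\delta>0$. If $y_i>0$, let $v_i^*$ be the largest $v$ with $D_i(\psi,v)\ge y_i$, or $0$ if there is none. Then $A_i(\psi,v_i^*)\le x_i$. Any $v_i$ slightly larger than $v_i^*$ has $D_i(\psi,v_i)<y_i$ and $A_i(\psi,v_i)\le x_i+\delta$. If $y_i=0$, then \eqref{dom} gives $A_i(\psi,v)\le x_i$ for all $v$, and a large $v_i$ makes $D_i(\psi,v_i)$ as small as we wish.

Since $\eta>0$, we can therefore arrange that $\sum_i\theta_iD_i(\psi,v_i)<\eta$ and $\sum_i\theta_iA_i(\psi,v_i)\le C_1+\delta$. This proves $\mathcal G(\eta)\le\mathcal E(\eta)$.

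For a configuration with $C_1=0$, Lemma 5 gives $y_i\ge D_i(\psi,v)$ for all $v>0$. Letting $v\to0$ yields $J\ge\eta^*$. Finally, $\av{w_{i,\psi}}=\sum_jc_j^2$ exceeds $1$ unless $\psi=\phi_i$. The $\phi_i$ are not all equal and $\bar{\mathcal C}$ is compact, so $\eta^*>0$.

(ii) Choose $\psi$ and $v_1,\dots,v_r$ with
$$\sum_i\theta_iD_i(\psi,v_i)<\eta,\qquad\sum_i\theta_iA_i(\psi,v_i)<\mathcal G(\eta)+\delta .$$
By continuity we may take $\psi\in\mathcal C$. Let $U^i$ be a centered stationary Gaussian process with spectral density $\tau_i/(1+v_iw_{i,\psi})$, where $\tau_i$ is chosen so that $V_0^i$ has variance one. Put $\sigma_i^2=\mathrm{Var}(U_0^i)$, and let $f_i$ be the $N(0,\sigma_i^2)$ density. By (F3),
\begin{equation}\tag{A.8}\label{gauss}
\bar K(U^i\|f_i)=A_i(\psi,v_i),\qquad h(V^i_0)-\bar h(U^i)=D_i(\psi,v_i).
\end{equation}

Let $P_0$ have coefficients $\psi$ and $N(0,1)$ errors. Let $R_n$ be generated by \eqref{model} from independent stretches of the processes $U^i$, with joint error density $r_n$. Under $R_n$, the variable $\log r_n(\epsilon_{1:n})$ differs from its mean by $(n-\chi_n^2)/2$. Hence $n^{-1}\log r_n(\epsilon_{1:n})\to-\sum_i\theta_i\bar h(U^i)$ in probability.

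The ergodic theorem applies to the squared errors and the squared residuals, since the transients are negligible as before. It gives
$$\frac1n\log\frac{dR_n}{dP_1}\to\sum_i\theta_iA_i(\psi,v_i),\qquad\frac1n\log\frac{dR_n}{dP_0}\to\sum_i\theta_iD_i(\psi,v_i)$$
in $R_n$-probability. Now apply Lemma 6.

(iii) Suppose that $\mathcal G(\eta)=0$. Then there are $\psi^j\to\psi$ and $v_i^j\ge0$ with $A_i(\psi^j,v_i^j)\to0$ for every $i$ and $\sum_i\theta_iD_i(\psi^j,v_i^j)<\eta$. The identities \eqref{gauss} hold for all coefficient vectors in $\bar{\mathcal C}$. Apply Lemma 5, with a fixed $v>0$, to the corresponding Gaussian processes. The weights $s$ converge to a limit smaller than one, so
$$\liminf_jD_i(\psi^j,v_i^j)\ge D_i(\psi,v).$$
Hence $\eta\ge\sum_i\theta_iD_i(\psi,v)$. Letting $v\to0$ gives $\eta\ge\eta^*$.
\end{proof}

\noindent\textbf{Proof of Theorem 4:}
\begin{proof}
Let $\bar G_I$ be the average of $G_t(\beta,\sigma^2)$ over $I$, and let $\delta\in(0,1)$. Suppose that $-(1-\delta)\bar G_I/\delta$ lies in the convex hull of $\{G_t:t\in I\}$. Mixing the corresponding weights with the uniform weights gives a feasible vector with $\pi_t\ge(1-\delta)/|I|$. Therefore
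\begin{equation}\tag{A.9}\label{cheap}
L_I(\beta,\sigma^2)\le-2|I|\log(1-\delta).
\end{equation}

(i) Fix $\beta\ne0$. There is a constant $b$ such that, with probability tending to one, the averages of $|G_t(\beta,0)|$ over $[1,k]$ and $(k,n]$ are at most $b$ for all $k_*\le k\le n-k_*$. For intervals inside the first or the last regime, this follows from the ergodic theorem. All other intervals have length of order $n$, and we bound their sums by the sum over the whole sample. Take $\sigma^2=b+1$. Then all the vectors $\bar G_I$ lie in a fixed compact set $\mathcal K$ on which the last coordinate is negative.

In terms of the lag vector $x$ and the residual $e$, the estimating function is
$$(x,e)\mapsto(e+\beta'x,\ ex,\ e^2-\sigma^2).$$
The convex hull of its range contains the open half-space in which the last coordinate exceeds $-\sigma^2$. To see this, average a value with $e\ne0$, which fixes the last $p+1$ coordinates, and a value with $e=0$, whose first coordinate is arbitrary.

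So the compact set $-(1-\delta)\mathcal K/\delta$ is interior to the convex hull of finitely many values of this function. It stays in the hull when the corresponding points $(x,e)$ are moved slightly. Since the densities are positive, the ergodic theorem shows that both the first $k_*$ and the last $k_*$ observations come close enough to all these points, with probability tending to one. On this event \eqref{cheap} gives
$$0\le Z_n^*\le\max_kZ_{H_0,k}\le-2n\log(1-\delta).$$
As $\delta$ is arbitrary, (i) follows.

(ii) Choose $\varepsilon\in(0,1)$ with $-\log(1-\varepsilon)<\eta$. Let $R_n$ be the model with uniform errors on $[-1,1]$, with coefficients $\beta_1=0$ up to $k=\fl{n/2}$ and $\beta_2=(\varepsilon,0,\dots,0)$ afterwards. Under $R_n$ we have $|X_t|\le1/(1-\varepsilon)$ for $t\ge1$. Let $P_0$ have zero coefficients and uniform errors on $[-1/(1-\varepsilon),1/(1-\varepsilon)]$. Comparing densities gives $P_0\ge(1-\varepsilon)^nR_n$.

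Under $R_n$, at the true parameters of each segment, $G_t$ has stationary mean zero and a nonsingular covariance matrix. Thus $\bar G_I\to0$, and the convex hull of the $G_t$ contains a fixed ball about zero with probability tending to one. By \eqref{cheap}, $Z_{H_1,k}=o_P(n)$.

Now suppose that $Z_{H_0,k}<2cn$. By Pinsker's inequality, some common $\beta$ has feasible weights in both segments that are within $\ell^1$ distance $3\sqrt c$ of the uniform weights. The data are bounded. So the $p$ middle estimating equations imply
$$|\Omega_i(\beta_i-\beta)|\le C\big(\sqrt c+o_P(1)\big)(1+|\beta|),\qquad i=1,2,$$
where $C$ is a constant and $\Omega_i$ is the nonsingular stationary covariance matrix of the lag vector in segment $i$. Since $\beta_1\ne\beta_2$, these two inequalities are incompatible for a small $c>0$, with probability tending to one.

It follows that $R_n(Z_n^*>cn)\to1$, and hence $P_0(Z_n^*>cn)\ge(1-\varepsilon)^n/2$ for large $n$. A false alarm exponent $\eta$ at $P_0$ therefore forces $z_n>cn$ for all large $n$. Part (i) now gives $P_1(Z_n^*>z_n)\to0$.
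\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Akashi, F., Dette, H. and Liu, Y. (2018). Change-point detection in autoregressive models with no moment assumptions. \emph{J. Time Ser. Anal.} 39, 763--786.
\item Ball, K. (1989). Volumes of sections of cubes and related problems. \emph{Lecture Notes in Math.} 1376, 251--260.
\item Baragona, R., Battaglia, F. and Cucina, D. (2013). Empirical likelihood for break detection in time series. \emph{Electron. J. Stat.} 7, 3089--3123.
\item Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} 20, 151--173.
\item Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 373--405.
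\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
\item Cs\"org\H{o}, M. and Horv\'ath, L. (1997). \emph{Limit Theorems in Change-Point Analysis}. Wiley.
\item Davis, R. A., Huang, D. and Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. \emph{Ann. Statist.} 23, 282--304.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, 565--608. Academic Press.
\item Donsker, M. D. and Varadhan, S. R. S. (1983). Asymptotic evaluation of certain Markov process expectations for large time, IV. \emph{Comm. Pure Appl. Math.} 36, 183--212.
\item Dufour, J.-M. and Kiviet, J. F. (1996). Exact tests for structural change in first-order dynamic models. \emph{J. Econometrics} 70, 39--68.
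\item Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.
\item Gray, R. M. (2011). \emph{Entropy and Information Theory}, 2nd ed. Springer.
\item Grend\'ar, M. and \v{S}pitalsk\'y, V. (2014). Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, perturbations. arXiv:1408.5621.
\item Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. \emph{J. Time Ser. Anal.} 15, 607--611.
\item He, H., Zhang, Q. and Tan, V. Y. F. (2020). Optimal change-point detection with training sequences in the large and moderate deviations regimes. arXiv:2003.06511.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.} 36, 369--401.
\item Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.
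\item Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69, 1661--1672.
\item Kitamura, Y., Santos, A. and Shaikh, A. M. (2012). On the asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 80, 413--423.
\item Natarajan, S. (1985). Large deviations, hypotheses testing, and source coding for finite Markov chains. \emph{IEEE Trans. Inform. Theory} 31, 360--365.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
\item Piyadi Gamage, R. D. and Ning, W. (2017). Empirical likelihood for change point detection in autoregressive models. arXiv:1711.09533.
\item R\'enyi, A. (1959). On the dimension and entropy of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.} 10, 193--215.
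\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.
\item Tusn\'ady, G. (1977). On asymptotically optimal tests. \emph{Ann. Statist.} 5, 385--393.
\item Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. \emph{IEEE Trans. Inform. Theory} 37, 285--290.
\item Zou, C., Liu, Y., Qin, P. and Wang, Z. (2007). Empirical likelihood ratio test for the change-point problem. \emph{Statist. Probab. Lett.} 77, 374--382.
\end{list}}
\end{document}
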